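# Near-Optimality of Balanced Truncation for Quadratic-Bilinear Systems under Mixing and Small Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** For linear systems, the first neglected Hankel singular value limits the accuracy of reduced models. We ask whether the singular values $\sigma_i$ of the Benner–Goyal Gramians do the same for quadratic-bilinear (QB) systems. For a system in isolation they do not. They do once copies of the system can be mixed, as happens when it is the reaction term of a transport equation. Assume a stable linear part and small inputs, and shift and scale the Gramians suitably. Then every reduced model with $r$ variables, arbitrary dynamics, an arbitrary output map and a continuous mixing rule has worst-case error at least a constant times $\sigma_{r+1}^q$. Balanced truncation has error at most a constant times $\sigma_{r+1}\log^{3/2}(e/\sigma_{r+1})$. The exponent $q>1$ can be brought arbitrarily close to $1$ by lowering the input amplitude. After normalization, the constants and the admissible amplitude depend on $q$, the stiffness and the number of inputs, but not on the full or reduced order. An example shows that $q=1$ is impossible. For larger inputs under which the system is bounded and contractive, the singular values still determine the necessary order, up to a logarithmic factor and powers of the tolerance.

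## 1. Introduction

Model order reduction (MOR) replaces a dynamical system with many variables by one with few. Its users face two questions. How accurate is the model that a method produces? Could another method do much better with the same number of variables? For stable linear systems, balanced truncation answers both. Its $\mathcal H_\infty$ error at order $r$ is at most twice the sum of the neglected Hankel singular values, and no linear model of order $r$ has error below the first of them [9, 11].

Scherpen's nonlinear balancing [19] rests on Hamilton–Jacobi equations; see [6] for recent computational work. Benner and Goyal [3] proposed an algebraic alternative for QB systems

$$
\dot x=F(x,u):=Ax+H(x\otimes x)+\sum_{k=1}^mN_kxu_k+Bu,\qquad y=Cx,\qquad x(0)=0, \tag{1.1}
$$

with $x\in\mathbb R^n$. This class contains bimolecular reaction kinetics and liftings of many other nonlinear systems [12]. Their Gramians $P,Q$ are constant matrices. They showed that the kernels of these matrices are unreachable or unobservable, and they truncated according to the singular values $\sigma_i=\lambda_i(PQ)^{1/2}$.

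Upper error bounds are known for bilinear systems [2, 16] and under global incremental conditions [5]. For QB systems, Redmann [17] recently bounded the error through the Gramian of the error system. He left open whether small neglected singular values make that bound small. Weighted tree automata have an analogous truncation theory [1]. These results concern the first question. The second is harder than in the linear case, because the competitors now include curved manifolds and learned latent dynamics. Moreover, the naive analogue of the linear lower bound is false: all $\sigma_i$ can be positive while $y\equiv0$ for every input (Section 6.1).

We show that the missing ingredient is *mixing*. A reduced reaction mechanism is run in every cell of a flow simulation, and transport keeps replacing its states by convex combinations. The convex set produced by reaction and mixing is known as the attainable region [10]. The tension between mixing and low-dimensional manifolds is familiar in combustion [14, 15], and exact nonlinear lumping is studied in [13].

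Let $E_r$ be the smallest worst-case error, under reaction and mixing, of any model with $r$ variables whose mixing rule is continuous. Let $E_r^{\rm BT}$ be the error of balanced truncation. Fix $q>1$. For stable $A$, sufficiently small inputs, and suitably shifted and scaled Gramians, we prove

$$
\Gamma^{-1}\sigma_{r+1}^{\,q}\ \le\ E_r\ \le\ E_r^{\rm BT}\ \le\ \Gamma\,\sigma_{r+1}\log^{3/2}(e/\sigma_{r+1}). \tag{1.2}
$$

For normalized systems, $\Gamma$ and the admissible amplitude depend only on $q$, $m$ and the stiffness. In this setting, therefore, no nonlinear construction improves on a linear projection computed from two matrix equations by more than a small power of the error.

The main contribution is the lower bound. Its proof builds norms from the states that a competing model confuses, and shows that the coefficients of (1.1) are bounded in these norms. We borrow two classical tools: the $J$-method of real interpolation [4], and the Borsuk–Ulam argument for nonlinear widths [8].

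Section 2 defines the Gramians and the class of reduced models. Section 3 relates the Gramians to attainable and indistinguishable states. Section 4 proves (1.2) and draws consequences, including one for systems without mixing. Section 5 treats larger inputs, and Section 6 gives two examples that mark the limits of the theory.

## 2. Preliminaries

### 2.1. Gramians for QB systems

We write $|\cdot|$ for the Euclidean norm, $b_k$ for the columns of $B$, and $H(x,z)=H(x\otimes z)$. As in [3], $H$ is taken to be symmetric.

**Definition 2.1.** System (1.1) is *normalized with stiffness* $\kappa\ge1$ if, for all $x,z$,

$$
x^TAx\le-|x|^2,\quad \|A\|\le\kappa,\quad |H(x,z)|\le|x||z|,\quad \sum_k\|N_k\|^2\le1,\quad \sum_k|b_k|^2\le1,\quad \|C\|\le1 .
$$

Every QB system with Hurwitz $A$ can be normalized. Choose coordinates with $A+A^T<0$, and then rescale time, state, input and output, in this order.

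Let $\gamma>0$, and let $A_\alpha=A+\alpha I$ be Hurwitz. Starting from $P_0=Q_0=0$, solve

$$
A_\alpha P_{j+1}+P_{j+1}A_\alpha^T+\gamma^2H(P_j\otimes P_j)H^T+\gamma^2\sum_kN_kP_jN_k^T+BB^T=0, \tag{2.1}
$$

$$
A_\alpha^TQ_{j+1}+Q_{j+1}A_\alpha+\gamma^2\mathcal H^{(2)}(P_j\otimes Q_j)(\mathcal H^{(2)})^T+\gamma^2\sum_kN_k^TQ_jN_k+C^TC=0. \tag{2.2}
$$

The only property of the matricization $\mathcal H^{(2)}$ that we need is that $P=\int vv^T\,d\mu(v)$ implies

$$
z^T\mathcal H^{(2)}(P\otimes Q)(\mathcal H^{(2)})^Tz=\int H(v,z)^TQH(v,z)\,d\mu(v). \tag{2.3}
$$

The iterates increase. If they are bounded, their limits $P,Q$ are the *Gramians*, and they satisfy (2.1)–(2.2) without indices. For $\alpha=0$ and $\gamma=1$ this is the construction of [3]. Other values apply it to $(A_\alpha,\gamma H,\gamma N_k,B,C)$. We order the $\sigma_i$ decreasingly and put $\sigma_i=0$ for $i>n$.

Testing (2.1) with vectors in $\ker P$ shows that $\operatorname{Im}P$ contains the $b_k$ and is invariant under $A$, $N_k$ and $H$. Likewise, $\ker Q$ lies in $\ker C$ and is invariant under $A$ and $N_k$ [3, Section 4].

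Choose a basis $(l_i)$ of $\operatorname{Im}P$ with $P=\sum_il_il_i^T$ in which the matrix $(l_i^TQl_j)$ is $\operatorname{diag}(\sigma_i^2)$. Put

$$
\Big\|\sum_i\xi_il_i\Big\|_P=|\xi|,\qquad \|z\|_Q=(z^TQz)^{1/2}.
$$

Let $\Pi$ be the projection of $\operatorname{Im}P$ that keeps the first $r$ coordinates. It is orthogonal for both forms. *Balanced truncation* is the QB system $\dot{\hat x}=\Pi F(\hat x,u)$ on $\operatorname{Im}\Pi$, with output $C\hat x$. The parameters $\alpha,\gamma$ enter only through $\Pi$.

### 2.2. Mixing and reduced models

Let $\Phi_t(x,u)$ denote the flow of the differential equation in (1.1).

**Definition 2.2.** *Protocols* $\pi$ of amplitude $\delta$, and their states $x(\pi)$, are generated by finitely many applications of the following rules.

1. *Rest* is a protocol with state $0$.
2. *Reaction* of $\pi$ for a time $t\ge0$, with a measurable input $|u|\le\delta$, has state $\Phi_t(x(\pi),u)$.
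3. *Mixing* of $\pi$ and $\pi'$ in the ratio $\lambda\in[0,1]$ has state $(1-\lambda)x(\pi)+\lambda x(\pi')$.

For example, let (1.1) be the kinetics of a reaction–advection–diffusion equation in which all components are transported alike. In a splitting scheme started from rest, whose transport step forms convex combinations of grid values, every grid value is the state of a protocol.

**Definition 2.3.** A *reduced model of order* $r$ consists of a set $\mathcal X\subset\mathbb R^r$, a rest state in $\mathcal X$, arbitrary reaction maps $\hat\Phi_t(\cdot,u):\mathcal X\to\mathcal X$, an arbitrary output map $\hat y$ on $\mathcal X$, and a continuous mixing rule $\hat M:\mathcal X\times\mathcal X\times[0,1]\to\mathcal X$. These assign a state $\hat x(\pi)$ to each protocol, by recursion. The *error* of the model is

$$
\delta^{-1}\sup_\pi\big|Cx(\pi)-\hat y(\hat x(\pi))\big| .
$$

The infimum over all models of order $r$ is $E_r$. The error of balanced truncation, with linear mixing, is $E_r^{\rm BT}$.

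Thus a model must work for all mixing patterns, just as it must work for all inputs. Some regularity of $\hat M$ is necessary, since otherwise one real number could encode the whole state.

## 3. Gramians and Attainable States

Unless stated otherwise, the system is normalized. We fix $\theta\in(0,1)$ and $0<\delta\le\theta/32$, and set

$$
\alpha=\frac\theta4,\qquad \gamma=\frac{2\delta}{\alpha},\qquad q=\frac{1+\theta}{1-\theta}. \tag{3.1}
$$

In this section and in the proofs of Theorems 4.1 and 4.2, we divide $x,u,y$ by $\delta$. Then $|u|\le1$, the factor $\delta^{-1}$ in the error disappears, and

$$
F(x,u)=Ax+\delta H(x,x)+\delta\sum_kN_kxu_k+Bu .
$$

The symbol $\Gamma$ denotes absolute constants unless a dependence is stated. The symbol $\Gamma_\theta$ denotes constants that depend only on $\theta$ and are nonincreasing in $\theta$.

### 3.1. Gramians in general norms

The following estimate works in any norms. Each norm is extended by $+\infty$ outside its subspace.

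**Lemma 3.1.** Let $Y_1,Y_2\subset\mathbb R^n$ be normed subspaces. Suppose that, for $i=1,2$, $z\in Y_i$ and $v\in Y_1$,

$$
\int_0^\infty\|e^{A_\alpha t}z\|_i^2\,dt\le a\|z\|_i^2,\quad
\gamma^2\sum_k\|N_kz\|_i^2\le\nu\|z\|_i^2,\quad
\gamma^2\|H(v,z)\|_i^2\le\chi\|v\|_1^2\|z\|_i^2 .
$$

Suppose also that $\sum_k\|b_k\|_1^2\le b$, that $|Cz|^2\le c\|z\|_2^2$ on $Y_2$, and that $a(\nu+\frac32ab\chi)\le\frac13$. Then each $P_j$ equals $\int vv^Td\mu_j(v)$ for a measure $\mu_j$ on $Y_1$, and

$$
\int\|v\|_1^2\,d\mu_j\le\tfrac32ab,\qquad z^TQ_jz\le\tfrac32ac\,\|z\|_2^2\quad(z\in Y_2).
$$

*Proof.* Put $p=\frac32ab$ and $p'=\frac32ac$, and use induction on $j$. By (2.1), $P_{j+1}$ is the integral of $vv^T$ over the vectors

$$
e^{A_\alpha t}b_k,\qquad \gamma e^{A_\alpha t}N_kw,\qquad \gamma e^{A_\alpha t}H(w,w'),
$$

where $t>0$ and $w,w'$ are integrated against $\mu_j$. Their squared norms integrate to at most $a(b+\nu p+\chi p^2)\le p$. Similarly, (2.2) and (2.3) give

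$$
z^TQ_{j+1}z\le a(c+\nu p'+\chi pp')\|z\|_2^2\le p'\|z\|_2^2 .\qquad\square
$$

In the Euclidean norm we may take $a=\frac23$, $b=c=1$ and $\nu=\chi=\frac14$. Hence the Gramians exist, $\operatorname{tr}P\le1$ and $\|Q\|\le1$. In particular,

$$
\|z\|_Q\le|z|\quad(z\in\mathbb R^n),\qquad |v|\le\|v\|_P\quad(v\in\operatorname{Im}P),\qquad\sigma_1\le1. \tag{3.2}
$$

### 3.2. Norms generated by mixing

Let $K$ be the set of states of all protocols. It is convex and contains $0$. On the sphere $|x|=2$ we have $\frac d{dt}|x|\le-1+6\delta<0$. So all protocols are well defined, and $|x|\le2$ on $K$.

**Definition 3.2.** A *congruence* is a convex set $\mathcal G\subset K\times K$ that contains the diagonal, is symmetric under exchange of the two states, and is preserved when the same reaction is applied to both. Its *difference set* is $Z=\{x-x':(x,x')\in\mathcal G\}$.

The set $K\times K$ is a congruence, with difference set $D=K-K$. Every difference set is bounded, convex and symmetric. It defines a norm on its span by

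$$
\|v\|_Z=\inf\Big\{\sum_j|c_j|\,|z_j|^\theta:\ v=\sum_jc_jz_j,\ z_j\in Z\Big\}, \tag{3.3}
$$

where the sums are finite. This norm interpolates between the gauge of $Z$ and the Euclidean norm.

**Proposition 3.3.** Let $Z$ be the difference set of a congruence. For $z\in\operatorname{span}Z$, $v\in\operatorname{span}D$ and $t\ge0$,

$$
\begin{aligned}
\|e^{At}z\|_Z&\le\Gamma_\theta e^{-\theta t/2}\|z\|_Z,&
\|\delta N_kz\|_Z&\le\Gamma_\theta\kappa^{1-\theta}\delta^\theta\|z\|_Z,\\
\|\delta H(v,z)\|_Z&\le\Gamma_\theta\kappa^{1-\theta}\delta^\theta\|v\|_D\|z\|_Z,\qquad&
\|b_k\|_D&\le\Gamma_\theta\kappa^{1-\theta}.
\end{aligned}
$$

*Proof.* By (3.3), it suffices to take $z=x-x'$ with $(x,x')\in\mathcal G$ and $v=w-w'$ with $w,w'\in K$, and to prove the bounds with $|z|^\theta$ and $|v|^\theta$ in place of the norms on the right. We obtain each vector as a Taylor coefficient and apply Lemma A.1. The parameters $\tau,\lambda,\rho$ below are complex, of modulus at most $2$. On $\mathbb C^n$, the bilinear map $H$ has norm at most $2$.

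For $u=0$, the Hermitian part of the Jacobian of $F$ is at most $-1+16\delta\le-\frac12$ on the complex ball of radius $4$. This ball is therefore invariant, and the flow contracts it at rate $\frac12$. Thus

$$
g_1(\lambda)=\Phi_t(\lambda x,0)-\Phi_t(\lambda x',0)
$$

is holomorphic with $|g_1|\le2e^{-t/2}|z|$. For $\lambda\in[0,1]$ we have $(\lambda x,\lambda x')\in\mathcal G$, so $g_1(\lambda)\in Z$. Since $g_1'(0)=e^{At}z$, the first bound follows.

Next let $h=1/(10\kappa)$. For complex $|\xi|\le10$ and $|u|\le3$ we have $|F(\xi,u)|\le21\kappa$. Hence $\Phi_t(\xi,u)$ is holomorphic and bounded by $10$ for complex $|t|\le2h$, $|\xi|\le5$ and constant $|u|\le3$. Variation of constants gives

$$
\Phi_t(\xi,u)=e^{At}\xi+\int_0^te^{As}Bu\,ds+\Psi_t(\xi,u),\qquad|\Psi_t|\le\Gamma h\delta .
$$

By Cauchy's estimates, the first two derivatives of $\Psi_t$ in $\xi$ have norm at most $\Gamma h\delta$ for $|\xi|\le4$.

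Write $\phi(\xi,u)=\Phi_{h\tau}(\lambda\xi,u)$, let $\mathbf e_k$ be the $k$th unit vector, and define

$$
\begin{aligned}
g_2&=\big[\phi(x,\rho\mathbf e_k)-\phi(x',\rho\mathbf e_k)\big]-\big[\phi(x,0)-\phi(x',0)\big],\\
g_3&=\big[\phi(\tfrac{w+x}2,0)-\phi(\tfrac{w+x'}2,0)\big]-\big[\phi(\tfrac{w'+x}2,0)-\phi(\tfrac{w'+x'}2,0)\big],\\
g_4&=\phi(0,\rho\mathbf e_k).
\end{aligned}
$$

For parameters in $[0,1]$, each bracket lies in $Z$, because $\mathcal G$ is convex, contains the diagonal and is preserved by reactions. So $g_2,g_3\in2Z$ there, and $g_4\in D$. The linear parts of the flow cancel in $g_2$ and $g_3$. Therefore, for all complex parameters,

$$
|g_2|\le\Gamma h\delta|z|,\qquad|g_3|\le\Gamma h\delta|v||z|,\qquad|g_4|\le\Gamma h .
$$

The coefficient of $\tau\lambda\rho$ in $g_2$ is $h\delta N_kz$. That of $\tau\lambda^2$ in $g_3$ is $\frac12h\delta H(v,z)$. That of $\tau\rho$ in $g_4$ is $hb_k$. Apply Lemma A.1 and divide by $h$. $\square$

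We can now prove quantitative converses to the kernel statements of [3].

**Theorem 3.4.** There is $c_\theta\in(0,\theta/32]$, depending only on $\theta$ and nondecreasing in $\theta$, such that

$$
\sqrt m\,\kappa^{2-2\theta}\delta^\theta\le c_\theta \tag{3.4}
$$

implies the following.

(a) Every $v\in\operatorname{Im}P$ satisfies $\|v\|_D\le\Gamma_\theta\sqrt m\,\kappa^{1-\theta}\|v\|_P$.

(b) If $Z$ is the difference set of a congruence and $|Cz|\le2\varepsilon$ on $Z$, then $\|z\|_Q\le\Gamma_\theta\,\varepsilon^{1-\theta}|z|^\theta$ on $Z$.

*Proof.* Use Lemma 3.1 with the norms $\|\cdot\|_D$ and $\|\cdot\|_Z$. For (a) alone, take $Z=\{0\}$. By Proposition 3.3 and (3.1), we may take

$$
a=\Gamma_\theta,\quad b=\Gamma_\theta m\kappa^{2-2\theta},\quad
\chi=\Gamma_\theta\kappa^{2-2\theta}\delta^{2\theta},\quad\nu=m\chi .
$$

On $Z$ we have $|Cz|\le(2\varepsilon)^{1-\theta}|z|^\theta$, so $c=(2\varepsilon)^{2-2\theta}$ is allowed. Moreover,

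$$
a\big(\nu+\tfrac32ab\chi\big)\le\Gamma_\theta m\kappa^{4-4\theta}\delta^{2\theta}\le\Gamma_\theta c_\theta^2 .
$$

Choose $c_\theta$ to make this at most $\frac13$. Letting $j\to\infty$ in the lemma gives (b), since $\|z\|_Z\le|z|^\theta$ on $Z$.

The lemma also gives $\operatorname{Im}P\subset\operatorname{span}D$. If a functional $f$ has norm at most $1$ for $\|\cdot\|_D$, then $f^TPf\le\frac32ab$. Since $|f^Tv|\le(f^TPf)^{1/2}\|v\|_P$, assertion (a) follows by duality. $\square$

Condition (3.4) implies the standing assumption $\delta\le\theta/32$.

## 4. Singular Values and MOR for QB Systems

### 4.1. A lower bound for all reduced models

**Theorem 4.1.** For a normalized system satisfying (3.4), with Gramians given by (3.1), and for every $r\ge0$,

$$
\sigma_{r+1}^{1+\theta}\le\Gamma_\theta\sqrt m\,(\kappa E_r)^{1-\theta}.
$$

*Proof.* Assume $\sigma:=\sigma_{r+1}>0$, and take a reduced model of order $r$ with finite error $\varepsilon$. Consider the pairs that it confuses,

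$$
\mathcal G=\{(x(\pi),x(\pi')):\ \hat x(\pi)=\hat x(\pi')\}.
$$

Applying the same reaction to such a pair of protocols preserves equality of the reduced states. So does mixing two such pairs in the same ratio, whatever $\hat M$ is. Hence $\mathcal G$ is a congruence. Its difference set $Z$ satisfies $|Cz|\le2\varepsilon$, so Theorem 3.4(b) applies. We will find an element of $Z$ with large $Q$-seminorm.

Let $\mathbb S$ be the unit sphere of $\|\cdot\|_P$ in $\operatorname{span}(l_1,\dots,l_{r+1})$. Every $v\in\mathbb S$ satisfies

$$
\|v\|_Q\ge\sigma,\qquad|v|\le1,\qquad\|v\|_D\le W:=\Gamma_\theta\sqrt m\,\kappa^{1-\theta}.
$$

Write $v=\sum_jc_jz_j$ with $z_j\in D$ and $\sum_j|c_j||z_j|^\theta\le2W$. Define $\rho$ and $L$ by $\rho^{1-\theta}=\sigma/(8W)$ and $L=2W\rho^{-\theta}$. The terms with $|z_j|\ge\rho$ sum to an element of $LD$. The others sum to a vector of length at most $2W\rho^{1-\theta}=\sigma/4$. Thus $v$ is within $\sigma/4$ of $LD$, and

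$$
L^{1-\theta}\le8W\sigma^{-\theta}. \tag{4.1}
$$

Choose finitely many $v_i\in\mathbb S$ and a continuous partition of unity $(\psi_i)$ on $\mathbb S$, with $\psi_i$ supported within Euclidean distance $\sigma/4$ of $v_i$. Fix protocols whose states $x_i,x_i'$ satisfy $|v_i-L(x_i-x_i')|\le\sigma/4$. Put

$$
X(v)=\tfrac14\sum_i\big[\psi_i(v)x_i+\psi_i(-v)x_i'\big].
$$

The vector $\sum_i\psi_i(\pm v)L(x_i-x_i')$ is within $\sigma/2$ of $\pm v$. Consequently,

$$
\big|2L\big(X(v)-X(-v)\big)-v\big|\le\sigma/2 . \tag{4.2}
$$

The point $X(v)$ is the state of the following protocol $\pi_v$. Start from rest with weight $\frac12$, and mix in the fixed protocols one after another with the indicated weights. The accumulated weight is always at least $\frac12$, so all mixing ratios are continuous in $v$. Hence $v\mapsto\hat x(\pi_v)$ is a continuous map from the $r$-dimensional sphere $\mathbb S$ to $\mathbb R^r$.

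By the Borsuk–Ulam theorem, $\hat x(\pi_v)=\hat x(\pi_{-v})$ for some $v$. Then $z=X(v)-X(-v)$ lies in $Z$. By (4.2) and (3.2), $\|2Lz\|_Q\ge\sigma/2$ and $|2Lz|\le\frac32$. Theorem 3.4(b) and (4.1) now give

$$
\frac\sigma2\le\Gamma_\theta\,\varepsilon^{1-\theta}(2L)^{1-\theta}|2Lz|^\theta\le24\,\Gamma_\theta W\varepsilon^{1-\theta}\sigma^{-\theta}.
$$

Take the infimum over all models. $\square$

### 4.2. An upper bound for balanced truncation

**Theorem 4.2.** For a normalized system with $\delta\le\theta/32$ and Gramians given by (3.1), and for every $s\in(0,1]$ with $s\ge\sigma_{r+1}$,

$$
E_r^{\rm BT}\le\Gamma\Big(\frac{\kappa^2}{\theta}\log\frac es\Big)^{3/2}s .
$$

In particular, $E_r^{\rm BT}=0$ if $\sigma_{r+1}=0$.

*Proof.* We construct a convex invariant set for the pair $(x,\hat x)$.

*Step 1: the states.* Let $x=\sum_i\xi_il_i$, $V=\|x\|_P^2$ and $f=P^+x$. Testing (2.1) with $f$ gives

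$$
2f^TAx=-2\alpha V-\gamma^2\sum_{i,j}\big(f^TH(l_i,l_j)\big)^2-\gamma^2\sum_{k,i}(f^TN_kl_i)^2-\sum_k(f^Tb_k)^2 .
$$

Expand the other terms of $2f^TF$ in the $\xi_i$ and $u_k$, and complete the squares. Since $\delta/\gamma=\alpha/2$, this yields

$$
2f^TF(x,u)\le-2\alpha V+\tfrac{\alpha^2}4(V^2+V)+1 .
$$

The right side is negative at $V=1/\alpha$. The same calculation applies to $\hat x$, because $\Pi$ is orthogonal for $\|\cdot\|_P$. So reactions preserve

$$
\|x\|_P\le\alpha^{-1/2},\qquad\|\hat x\|_P\le\alpha^{-1/2}. \tag{4.3}
$$

*Step 2: dissipation.* Put $G(z)^2=\gamma^2\sum_i\|H(l_i,z)\|_Q^2+\gamma^2\sum_k\|N_kz\|_Q^2$. By (2.2),

$$
G(z)^2+|Cz|^2+2\alpha\|z\|_Q^2=-2z^TQAz\le2\|z\|_Q\|Az\|_Q . \tag{4.4}
$$

We have $F(x,u)-F(\hat x,u)=J(x-\hat x)$, where $J=A+\delta H(x+\hat x,\cdot)+\delta\sum_ku_kN_k$. Under (4.3), the Cauchy–Schwarz inequality gives

$$
\|(J-A)z\|_Q^2\le\tfrac{\alpha^2}4\big(\tfrac4\alpha+1\big)G(z)^2\le\tfrac32\alpha\,G(z)^2 .
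$$

Together with (4.4), this implies

$$
2z^TQJz\le-\tfrac\alpha2\|z\|_Q^2,\qquad\|Jz\|_Q\le\|z\|_Q+2\|Az\|_Q . \tag{4.5}
$$

*Step 3: the linear part.* Let $S=(\kappa I+A)(\kappa I-A)^{-1}$ and $z=(\kappa I-A)v$. Then

$$
\|z\|_Q^2-\|Sz\|_Q^2=-4\kappa v^TQAv\ge0,\qquad|z|^2-|Sz|^2\ge4\kappa|v|^2\ge|z|^2/\kappa .
$$

Hence $\|S^jz\|_Q\le\min\{\|z\|_Q,\,e^{-j/(2\kappa)}|z|\}$. Also $A=-\kappa I-2\kappa\sum_{j\ge1}(-S)^j$. Split this series at $j=\lceil2\kappa\log(1/s)\rceil$ and put $\Lambda=\log(e/s)$. We obtain

$$
\|Az\|_Q\le4\kappa^2\Lambda\|z\|_Q+8\kappa^2s|z| . \tag{4.6}
$$

*Step 4: the error.* Let $w=x-\Pi x$ and $d=\Pi x-\hat x$. Under (4.3), $\|w\|_Q\le s\alpha^{-1/2}$ and $|w|\le\alpha^{-1/2}$. By (4.5) and (4.6), $\|Jw\|_Q\le25\kappa^2\Lambda s\alpha^{-1/2}$. During a reaction $\dot d=\Pi J(d+w)$, so

$$
\tfrac d{dt}\|d\|_Q^2\le-\tfrac\alpha2\|d\|_Q^2+2\|d\|_Q\|Jw\|_Q .
$$

Therefore reactions preserve the set $\mathcal S$ defined by (4.3) and $\|d\|_Q\le100\kappa^2\Lambda s\alpha^{-3/2}$. This set is convex and contains $(0,0)$, so it contains $(x(\pi),\hat x(\pi))$ for every protocol.

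On $\mathcal S$, the difference $z=x-\hat x=d+w$ satisfies $\|z\|_Q\le\Gamma\kappa^2\Lambda s\alpha^{-3/2}$ and $|z|\le2\alpha^{-1/2}$. By (4.6), $\|Az\|_Q\le\Gamma\kappa^4\Lambda^2s\alpha^{-3/2}$. Now (4.4) gives $|Cz|\le\Gamma\kappa^3\Lambda^{3/2}s\alpha^{-3/2}$. $\square$

### 4.3. Consequences

Theorems 4.1 and 4.2 together prove (1.2). We now return to the original units.

**Corollary 4.3.** For $\eta\in(0,1)$, $\kappa$ and $m$, there are $\theta,\delta_0,\Gamma>0$ with the following property. For every normalized system of any order, every $\delta\le\delta_0$ and every $r$, balanced truncation with the parameters (3.1) satisfies

$$
E_r^{\rm BT}\le\Gamma\,E_r^{\,1-\eta}.
$$

Moreover, the least order of a reduced model with zero error is $\operatorname{rank}(PQ)$.

*Proof.* Choose $\theta$ with $q(1-\eta)<1$, and choose $\delta_0$ from (3.4). Up to constants, $E_r^{\rm BT}$ is at most $\sigma_{r+1}^{q(1-\eta)}$, and $\sigma_{r+1}^q$ is at most $E_r$. Both errors vanish exactly when $\sigma_{r+1}=0$. $\square$

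**Remark 4.4.** The amplitude can be made independent of the stiffness, at the expense of the exponent. For $\theta=1-1/(2+2\log\kappa)$, condition (3.4) holds whenever $e\sqrt{m\delta}\le c_{1/2}$, and $q\le4+4\log\kappa$.

The lower bound also has a meaning for a system in isolation. It limits every error bound that is proved by a convex invariant set, such as a sublevel set of a positive definite quadratic Lyapunov function.

**Corollary 4.5.** Assume the hypotheses of Theorem 4.1. Let $\dot{\hat x}=\hat F(\hat x,u)$ be any well-posed system of order $r$, with any output map $\hat y$. Suppose that a convex set $\mathcal S\subset\mathbb R^n\times\mathbb R^r$ contains the initial pair, is invariant for all inputs $|u|\le\delta$, and satisfies $|Cx-\hat y(\hat x)|\le\varepsilon\delta$ throughout. Then

$$
\sigma_{r+1}^{1+\theta}\le\Gamma_\theta\sqrt m\,(\kappa\varepsilon)^{1-\theta}.
$$

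*Proof.* Give the reduced system the linear mixing rule. By induction, all pairs $(x(\pi),\hat x(\pi))$ lie in $\mathcal S$. So $E_r\le\varepsilon$. $\square$

The proof of Theorem 4.2 supplies such a set for balanced truncation. Finally, mixing makes the singular values independent of the realization.

**Corollary 4.6.** Suppose that two QB systems with Hurwitz linear parts have equal outputs for all protocols of some positive amplitude. Then they have the same nonzero singular values for any $\alpha,\gamma$ for which both have Gramians. This includes the choice $\alpha=0$, $\gamma=1$ of [3].

*Proof.* Run the two systems in parallel. Let $\mathcal R$ be the span of the joint protocol states at a sufficiently small amplitude. By Proposition 3.3, applied after normalization, the parallel system restricts to a QB system on $\mathcal R$. The two output maps agree on $\mathcal R$.

Let $T$ project $\mathcal R$ onto the state space of either system. This map intertwines all coefficients. Induction in (2.1)–(2.3) gives $P_j=TP_j^{\mathcal R}T^T$ and $Q_j^{\mathcal R}=T^TQ_jT$. So for both systems, $P_jQ_j$ has the same nonzero eigenvalues as $P_j^{\mathcal R}Q_j^{\mathcal R}$. Let $j\to\infty$. $\square$

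## 5. Larger Inputs

The lower bound persists at larger amplitudes, since small protocols remain admissible. For an upper bound we extrapolate in the amplitude, using classical estimates for analytic functions (compare [7]). Fix $\theta$ and $\delta$ satisfying (3.4), and let $\mathcal N(s)$ be the number of the corresponding singular values that exceed $s$.

**Theorem 5.1.** Let the system be normalized, and let $\Delta\ge\delta$. Suppose that all protocols of amplitude $\Delta$ are well defined, with states $|x|\le R$. Suppose also that, for some $\beta\in(0,1]$,

$$
z^TF_x(x,u)z\le-\beta|z|^2
$$

for all these states, all $|u|\le\Delta$ and all $z$. Let $r(\varepsilon)$ be the least order of a reduced model with error at most $\varepsilon\in(0,1]$ at amplitude $\Delta$. Then

$$
\mathcal N\big(\Gamma\varepsilon^{1/q}\big)\le r(\varepsilon)\le\Gamma\log(2/\varepsilon)\,\mathcal N\big(\varepsilon^\Gamma/\Gamma\big),
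$$

where $\Gamma$ depends only on $\theta,\delta,\kappa,m,\Delta,R,\beta$. The upper bound is achieved by a QB model with linear mixing.

*Proof.* Constants in this proof may depend on the listed parameters. A model with error $\varepsilon$ at amplitude $\Delta$ has error at most $\varepsilon\Delta/\delta$ at amplitude $\delta$. Theorem 4.1 gives the lower bound.

Let $\lambda\pi$ be the protocol $\pi$ with all inputs multiplied by $\lambda$. Take $\lambda_0\in[-1,1]$ and a complex $\lambda$ with $|\lambda-\lambda_0|<\rho:=\beta^2/(10\Delta(R+2))$. During a reaction, the difference $z$ between the states of $\lambda\pi$ and $\lambda_0\pi$ obeys

$$
\tfrac d{dt}|z|\le-\beta|z|+2|z|^2+\rho\Delta(R+|z|+1).
$$

The right side is negative at $|z|=\beta/4$, and mixing preserves $|z|\le\beta/4$. Hence $f(\lambda)=Cx(\lambda\pi)$ is holomorphic and bounded by $R+1$ on the $\rho$-neighborhood $U$ of $[-1,1]$.

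Map $U$ conformally onto the unit disc by $\varphi$, with $\varphi(0)=0$ and $\varphi'(0)>0$. Then $w=\varphi(1)\in(0,1)$. Choose $a\in(0,w]$ with $w<1-2a$ and $\varphi^{-1}(a)\le\delta/\Delta$. Interpolate $f\circ\varphi^{-1}$ at the nodes $ja/J$, $1\le j\le J$. Let $c_j$ be the Lagrange weights at $w$, and put $\lambda_j=\varphi^{-1}(ja/J)$. Then

$$
\sum_j|c_j|\le\frac{(2J/a)^{J-1}}{(J-1)!}\le\Big(\frac{2e}a\Big)^J,\qquad
\Big|f(1)-\sum_jc_jf(\lambda_j)\Big|\le\Gamma\Big(\frac w{1-2a}\Big)^J .
$$

The second estimate is Hermite's remainder formula on the circle of radius $1-a$.

For $s\in(0,1)$, take $J$ copies of the balanced truncation of order $\mathcal N(s)$. Drive the $j$th copy by $\lambda_ju$, and add the outputs with weights $c_j$. By Theorem 4.2, the $j$th copy reproduces $f(\lambda_j)$ to within $\Gamma s^{1/2}$.

With $J=\lceil\log(1/s)/(4\log(2e/a))\rceil$, the total error is at most $\Gamma s^\vartheta$ for some $\vartheta>0$. The order is $J\mathcal N(s)$. Choosing $s$ as a small constant times $\varepsilon^{1/\vartheta}$ proves the claim. $\square$

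## 6. Examples

### 6.1. A lifted system without mixing

For $n\ge3$, consider

$$
\dot x_1=-x_1+u,\quad\dot x_2=-2x_2+x_1u,\quad\dot x_3=-2x_3+x_2-\tfrac12x_1^2,\quad\dot x_j=-2x_j+x_{j-1}\ \ (4\le j\le n),
$$

with $y=x_n$. This system is normalized with $\kappa=3$. In isolation $x_2=x_1^2/2$, so $y\equiv0$ and a model of order zero is exact.

However, $\operatorname{Im}P$ contains $\mathbf e_1$ and $N_1\mathbf e_1=\mathbf e_2$. It is invariant under $A$, so it equals $\mathbb R^n$. A vector $z\in\ker Q$ satisfies $CA^jz=0$ for all $j$, whence $z_2=\dots=z_n=0$. The same holds for $N_1z=z_1\mathbf e_2$, so $z=0$.

Thus $\sigma_n>0$, and no positive lower bound in terms of the singular values holds for an isolated system. With mixing, every exact model needs $n$ variables, by Corollary 4.3.

### 6.2. A chain of oscillators

The exponent in the lower bound cannot be $1$. Let $\kappa=\sqrt{1+\omega^2}>1$. For real $a_j$ and complex $z_j$, consider the normalized real QB system

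$$
\dot a_0=-a_0+u,\qquad\dot z_j=(-1+i\omega)z_j+a_{j-1}^2,\qquad\dot a_j=-a_j+|z_j|^2\quad(1\le j\le J),\qquad y=a_J .
$$

Suppose that $a_{j-1}$ and its forcing term are bounded by $R_{j-1}$ in all protocols, starting with $R_0=\delta$. Put $a=a_{j-1}/R_{j-1}$ and $\zeta=(1-i\omega)z_j/R_{j-1}^2$. The function

$$
V=|\zeta-a^2|+a^2=\max_{|c|=1}\big[\operatorname{Re}(\bar c\zeta)+(1-\operatorname{Re}c)\,a^2\big]
$$

is convex. During a reaction, $\dot\zeta=(-1+i\omega)(\zeta-a^2)$ and $a\dot a\le\frac14$. Hence

$$
\dot V\le-|\zeta-a^2|+2|a\dot a|+2a\dot a\le2-V .
$$

So $|\zeta|\le V\le2$ in all protocols, and we may take $R_j=4R_{j-1}^4/\kappa^2$. With $M=4^J-1$, the zero model gives

$$
E_0\le\big((2/\kappa)^{2/3}\delta\big)^M .
$$

The iteration (2.1) keeps $P$ block diagonal. Let $p_j$ be its entry for $a_j$, and $P^{(j)}$ its $2\times2$ block for $z_j$. Then

$$
p_0\ge\tfrac12,\qquad\operatorname{tr}P^{(j)}\ge\tfrac12\gamma^2p_{j-1}^2,\qquad p_j\ge\tfrac12\gamma^2\operatorname{tr}\big[(P^{(j)})^2\big]\ge\tfrac1{16}\gamma^6p_{j-1}^4 .
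$$

It follows that $p_J\ge\frac12(\gamma/3)^{2M}$. The entry of $Q$ for $a_J$ is at least $\frac12$, and $\gamma\ge8\delta$. Therefore $\sigma_1\ge\frac12(2\delta)^M$.

Let $J\to\infty$. Any bound $E_0\ge c\,\sigma_1^{q'}$ with $c>0$ independent of the order then requires

$$
q'\ge1+\frac{2\log\kappa}{3\log(1/(2\delta))}.
$$

For fixed $\theta$, the largest $\delta$ allowed by (3.4) satisfies $q-1\sim4\log\kappa/\log(1/\delta)$ as $\kappa\to\infty$. In this regime, the loss $q-1$ in Theorem 4.1 is optimal up to a factor tending to $6$.

## 7. Conclusions

For a QB system with stable linear part and small inputs, the singular values of the shifted and scaled Benner–Goyal Gramians determine the best worst-case error under mixing, up to a power close to one. Balanced truncation attains this accuracy, although its competitors may use arbitrary nonlinear dynamics. For bounded, contractive systems the singular values also govern the necessary order at larger amplitudes.

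The estimates are independent of both orders, but they depend on the stiffness, and Section 6.2 shows that the lower bound must. The lower bound concerns the worst mixing pattern. We have not proved one for a single prescribed transport operator.

## Appendix A. A Result on Taylor Coefficients

**Lemma A.1.** Let $Z\subset\mathbb R^n$ be bounded, convex and symmetric. Let $g$ be a $\mathbb C^n$-valued holomorphic function on the polydisc $\{|\zeta_i|<2\}\subset\mathbb C^3$, with $|g|\le\beta$ and $g([0,1]^3)\subset2Z$. Then every Taylor coefficient of $g$ at $0$ of degree at most $2$ in each variable lies in $\operatorname{span}Z$, and its norm (3.3) is at most $\Gamma_\theta\beta^\theta$.

*Proof.* Expand $g$ in Chebyshev polynomials [18]:

$$
g(\zeta)=\sum_{j\in\mathbb N_0^3}g_j\prod_{i=1}^3T_{j_i}(2\zeta_i-1).
$$

Each $g_j$ is the integral of $g$ over $[0,1]^3$ against a signed measure of total variation at most $8$. Hence $g_j\in16\overline Z$.

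The polydisc contains the product of the Bernstein ellipses of parameter $2$ around $[0,1]$. So Cauchy's estimate gives $|g_j|\le8\beta\,2^{-(j_1+j_2+j_3)}$. By (3.3) and continuity of the norm,

$$
\|g_j\|_Z\le16^{1-\theta}|g_j|^\theta\le16\,\beta^\theta\,2^{-\theta(j_1+j_2+j_3)} .
$$

At $\zeta=0$, the function $T_l(2\zeta-1)$ and its first two derivatives are bounded by $2(1+l)^4$. Termwise differentiation therefore bounds the norm of the Taylor coefficient by

$$
128\,\beta^\theta\Big(\sum_{l\ge0}(1+l)^4\,2^{-\theta l}\Big)^3 .\qquad\square
$$
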